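# A nearly tight conditional lower bound for minimizing the sum of linear fractional functions in fixed dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

For fixed $n\ge2$ and $N$, a sum of $N$ linear ratios can be minimized over a polytope with $m$ inequalities in $\mathbb R^n$ by triangulating the polytope. This takes time about $m^{\lfloor n/2\rfloor}$. We prove that this exponent is nearly optimal if the Strong Exponential Time Hypothesis (SETH) holds. For every $N\ge2$, every $\varepsilon>0$ and all sufficiently large fixed $n$, no exact algorithm runs in time $m^{(c_N-\varepsilon)n}$ times a polynomial in the bit length of the coefficients, where $c_N=\max\{\frac13,\frac12-\frac1{2N}\}$. Under the same hypothesis, and for large fixed $n$, the exponent $(\frac12-\varepsilon)n$ is impossible for Euclidean norm maximization over a polytope and for the largest empty ball with centre in a given cube. The proof evaluates a Boolean formula by a short recurrence over a number field and realizes the recurrence in a deformed product of polygons.

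**Keywords:** Global optimization; Sum of linear ratios; Concave minimization; Fixed dimension; Fine-grained complexity

## 1 Introduction

The subject of this paper is the problem

$$(\mathrm{FP}):\quad \min\ \sum_{i=1}^N\frac{c_i^\top x+c_{0i}}{d_i^\top x+d_{0i}}\quad\text{s.t. } Ax\le b,\ x\ge0,$$

where $A$ is an $m\times n$ matrix, the feasible set is nonempty and bounded, and the denominators are positive on it. To *solve* (FP) means to decide whether its minimum is at most a given threshold. Each input number is rational and has at most $L$ bits.

The problem is NP-hard already for two ratios [2]. Its geometric applications, however, have few variables [5]. Shen and Lu [1] designed a division and reduction algorithm for that situation. They reported good performance for $n\le3$ and a rapid deterioration as $n$ grows. This raises the question of how much deterioration is forced by the problem itself.

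Fix $n\ge2$ and $N$. Let $\gamma(n,N)$ be the infimum of the numbers $\gamma$ for which (FP) can be solved in time $O(m^\gamma L^{O(1)})$. For one ratio the problem is a linear program, so $\gamma(n,1)=1$ [8]. In general, the feasible set can be triangulated into $O(m^{\lfloor n/2\rfloor})$ simplices with $O(m\log m+m^{\lfloor n/2\rfloor})$ operations [9]. On each simplex one then decides a real algebraic sentence of fixed size [24]. This gives the standard bound

$$\gamma(n,N)\le\lfloor n/2\rfloor. \tag{1.1}$$

Many methods try to avoid such an enumeration, among them parametric simplex algorithms [4] and branch and bound [1]. Approximation schemes [6, 7] do avoid it, but their running times are polynomial in the reciprocal of the accuracy.

The closest lower bounds that we know concern related problems. Knauer, König and Werner [10] proved that Euclidean norm maximization is W[1]-hard in the dimension, which does not determine the constant in the exponent. Erickson [11] proved an $\Omega(m^{\lceil n/2\rceil-1})$ bound for testing whether a convex hull is simplicial, in a model restricted to sidedness queries. The natural encoding of $k$-SUM by $k$ polygons cannot give an exponent much above $n/4$, because $k$-SUM can be solved by meeting in the middle. Moreover, the exact $k$-SUM hypothesis has now been refuted for odd $k$ [25, 26].

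We use SETH [12]. It states that for every $\varepsilon>0$ there is a $w$ such that $w$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\varepsilon)\nu})$. Our main result, Theorem 4.1, is that SETH implies

$$\liminf_{n\to\infty}\frac{\gamma(n,N)}{n}\ \ge\ c_N:=\max\Big\{\frac13,\ \frac12-\frac1{2N}\Big\}\qquad(N\ge2). \tag{1.2}$$

Under SETH, three conclusions follow. First, for large $n$ no algorithm improves the exponent (1.1) by more than a fraction of about $1/N$. Second, the exponent jumps from $1$ to at least $(\frac13-o(1))n$ when a second ratio is added. Third, the same construction shows that the exponent of norm maximization is $(\frac12+o(1))n$. The hard instances have many constraints and a fixed number of ratios.

Several ingredients come from earlier work. Deformed products are due to Amenta and Ziegler [14]. Forcing many discrete choices with one concave term goes back to [2, 3]. Williams [15] and Chen [16] packed Boolean tests into numbers by Chinese remaindering and then enumerated the possible results. Rubinstein [17] removed a logarithmic loss from a related reduction with algebraic geometry codes, and we use their number field analogue [18]. We also recall class field towers being used for the furthest pair problem [19]; no result of that paper is needed here. The new steps are a recurrence that needs only one number for each block of Boolean variables, and its realization with only two coordinates for each discrete choice.

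Section 2 converts an auxiliary recurrence problem into (FP). Section 3 gives the arithmetic operations that encode satisfiability in such recurrences. Section 4 assembles the reduction and proves (1.2). Section 5 treats further problems, and Sect. 6 discusses the scope of the results.

## 2 Equivalent problem

Fix positive integers $K$ and $T$. An instance of problem (R) consists of:

- integer affine forms $\ell_{jra}(y_1,\dots,y_{j-1})$, for $1\le j\le K$, $1\le r\le T$ and $1\le a\le M$;
- an integer linear form $\ell_*(y_1,\dots,y_K)$;
- a closed interval $I$ with integer endpoints.

A *choice* is an array $(a_{jr})$ with entries in $\{1,\dots,M\}$. The question is whether some choice satisfies

$$(\mathrm R):\qquad y_j=\sum_{r=1}^T\ell_{jra_{jr}}(y_1,\dots,y_{j-1})\quad(j=1,\dots,K),\qquad \ell_*(y)\in I .$$

We assume that the data have $O(\log M)$ bits. In this section, implied constants may depend on $K$ and $T$.

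Call $(P,\Phi)$ a *concave program of rank $k$* if $P$ is a possibly empty polytope and $\Phi$ is an affine function minus a positive combination of $k$ squares of linear forms. A family of such programs *represents* an instance of (R) if the following hold:

(i) If the answer is yes, then some program has a feasible point with $\Phi\le0$.

(ii) If the answer is no, then $\Phi>1$ at every feasible point of every program.

Each program below has $O(M)$ inequalities and rational data of $O(\log M)$ bits. It can be written down in time $M(\log M)^{O(1)}$.

**Proposition 2.1** *If $T\ge2$, an instance of* (R) *is represented by at most $(TM)^K$ concave programs of rank $T-1$ in $2KT$ variables.*

*Proof* Let $C\ge1$ be an integer bounding the absolute values of the coefficients of all the forms. Put

$$R_0=(1+TC)^K,\qquad R=2M+2+(K+1)CR_0 .$$

By induction, $|y_j|\le R_0$ for every choice. Also $|\ell_{jra}(Y)|\le R$ whenever $\|Y\|_\infty\le R_0$.

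Suppose that a real vector $Y$ satisfies each equation of (R), for some choice, with error at most $\xi$. The sums $D_j=\sum_{i\le j}|Y_i-y_i|$ then obey $D_j\le(1+TC)D_{j-1}+\xi$. Hence

$$|\ell_*(Y)-\ell_*(y)|\le R\xi. \tag{2.1}$$

Set

$$\delta=\frac1{50KTR^3},\qquad \eta_j=\delta^{2j-1},\qquad \kappa=KT\delta R^2=\frac1{50R}.$$

Note that $\eta_j\le\delta$ and $\delta R\le1/24$.

*The polytopes.* There is one program for each $J\in\{1,\dots,TM\}^K$. Its variables are $u_{jr}$ and $v_{jr}$. Define affine functions of these variables by

$$t_{0r}=0,\qquad t_{jr}=u_{jr}+\delta t_{j-1,r},\qquad Y_j=\frac{\sum_r u_{jr}-J_j}{\eta_j}.$$

The polytope is given by

$$\tfrac12\le u_{jr}\le M+\tfrac12,\qquad v_{jr}\le R^2,\qquad |Y_j|\le R_0,\qquad \ell_*(Y)\in I, \tag{2.2}$$

$$v_{jr}\ \ge\ 2a\,t_{jr}-a^2+\tfrac34\big|u_{jr}-a-\eta_j\ell_{jra}(Y)\big|\qquad(a=1,\dots,M). \tag{2.3}$$

Each condition (2.3) is a pair of linear inequalities. The bounds on $u$ give $0\le t_{jr}\le R$. The case $a=1$ gives $v_{jr}\ge0$, so the set is bounded.

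*The objective.* Let

$$F=\sum_{j,r}\frac{v_{jr}}{\eta_j}-\frac1{\eta_K}\sum_r t_{Kr}^2 .$$

Expanding $t_{jr}^2$ recursively yields

$$F=\sum_{j,r}\frac{\pi_{jr}}{\eta_j},\qquad \pi_{jr}=v_{jr}-u_{jr}^2-2\delta u_{jr}t_{j-1,r}. \tag{2.4}$$

One of the $T$ squares can be removed. We have $s:=\sum_rt_{Kr}=s_0+\zeta$, where

$$s_0=\sum_j\delta^{K-j}J_j,\qquad \zeta=\sum_j\delta^{K+j-1}Y_j .$$

On the polytope, $|\zeta|\le2R_0\delta^K\le R\delta^K$. Hence $\widetilde F=F+\zeta^2/(T\eta_K)$ satisfies

$$F\le\widetilde F\le F+\kappa/4 .$$

The function $s^2-\zeta^2=s_0(2s-s_0)$ is affine, and

$$\sum_rt_{Kr}^2-\frac{s^2}T=\sum_{r=2}^T\frac{(t_{K1}+\dots+t_{K,r-1}-(r-1)t_{Kr})^2}{r(r-1)} .$$

Thus $\Phi=2\widetilde F/\kappa-5$ has rank $T-1$. It remains to prove two claims: a positive instance gives a feasible point with $F\le2\kappa$, and a feasible point with $F\le3\kappa$ forces the instance to be positive.

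*Local estimates.* Fix $j,r$. Write

$$\eta=\eta_j,\qquad t=t_{j-1,r},\qquad d_a=u_{jr}-a,\qquad e_a=d_a-\eta\ell_{jra}(Y).$$

Then (2.3) is equivalent to

$$\pi_{jr}\ge G_a:=\tfrac34|e_a|-d_a^2-2\delta t\,d_a\qquad\text{for all }a .$$

Let $a\in\{1,\dots,M\}$ be nearest to $u_{jr}$. Since $|d_a|\le\frac12$ and $|d_a|\le|e_a|+\eta R$, we have

$$d_a^2\le\tfrac12|e_a|+\eta R(|e_a|+\eta R),\qquad 2\delta t|d_a|\le2\delta R(|e_a|+\eta R).$$

Consequently,

$$G_a\ge\tfrac18|e_a|-3\delta\eta R^2. \tag{2.5}$$

Suppose instead that $e_a=0$ for some $a$. Then $|d_a|\le\eta R$, so $G_a\le2\delta\eta R^2$. For $a'\ne a$ we have $|d_{a'}|\ge1-\delta R$, and therefore

$$G_{a'}\le|d_{a'}|\big(\tfrac34+2\delta R-|d_{a'}|\big)+\delta R<0 .$$

In this case,

$$\max_{a'}G_{a'}\le2\delta\eta R^2. \tag{2.6}$$

*First claim.* Given a successful choice, take

$$J_j=\sum_ra_{jr},\qquad u_{jr}=a_{jr}+\eta_j\ell_{jra_{jr}}(y).$$

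Then $Y=y$. Give $v_{jr}$ the least value permitted by (2.3). By (2.6), $\pi_{jr}\le2\delta\eta_jR^2$. In particular $v_{jr}\le R^2$, so the point is feasible. Equation (2.4) gives $F\le2\kappa$.

*Second claim.* Take a feasible point with $F\le3\kappa$. Let $a_{jr}\in\{1,\dots,M\}$ be nearest to $u_{jr}$, and let $e_{jr}$ be the corresponding $e_a$. By (2.4) and (2.5),

$$\xi:=\sum_{j,r}\frac{|e_{jr}|}{\eta_j}\le48\kappa<\frac1R .$$

Furthermore,

$$Y_j-\sum_r\ell_{jra_{jr}}(Y)=\frac{\sum_ra_{jr}-J_j}{\eta_j}+\sum_r\frac{e_{jr}}{\eta_j}.$$

The left side has absolute value at most $(T+1)R$, while $1/\eta_j>(T+1)R+1$. The integer $\sum_ra_{jr}-J_j$ must therefore vanish. So $Y$ satisfies the recurrence with error at most $\xi$. By (2.1), the integer $\ell_*(y)$ is at distance less than $1$ from $I$. Hence it belongs to $I$. □

With a third coordinate for each choice, one square is enough and $J$ need not be enumerated.

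**Proposition 2.2** *If $T=1$, an instance of* (R) *is represented by one concave program of rank one in $3K$ variables.*

*Proof* Keep the preceding notation and drop the index $r$. Now let $Y_j$ be an independent variable. Keep (2.2), and replace (2.3) by

$$v_j\ge2at_j-a^2+\tfrac34|u_j-a|+\eta_j|Y_j-\ell_{ja}(Y)|\qquad(a=1,\dots,M).$$

Take $\Phi=2F/\kappa-5$. The new constraints say that

$$\pi_j\ge\tfrac34|d_a|-d_a^2-2\delta t\,d_a+\eta_j|Y_j-\ell_{ja}(Y)| .$$

For a successful choice, put $u_j=a_j$ and $Y=y$. The right side is zero for $a=a_j$. For every other $a$ it is at most $-\frac14+4\delta R<0$. Thus $F=0$ is attained.

Conversely, at any feasible point, the index $a_j$ nearest to $u_j$ gives $\pi_j\ge\eta_j|Y_j-\ell_{ja_j}(Y)|$. If $\Phi\le1$, all errors in the recurrence are therefore at most $3\kappa<1/R$. Now (2.1) applies as before. □

**Proposition 2.3** *In either construction, an objective of rank $k$ can be replaced by a sum of $k+1$ linear ratios, with error at most $1/4$ on the polytope. The denominators are positive there, and the data have $O(\log M)$ bits.*

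*Proof* Each squared form $\lambda$ satisfies $|\lambda|\le B=M^{O(1)}$ on the polytope. For $0<\beta\le1/(2B)$, the function

$$\frac{\lambda^2}{1+\beta\lambda}=\frac1{\beta^2}\Big(\frac1{1+\beta\lambda}-1+\beta\lambda\Big)$$

differs from $\lambda^2$ by at most $2\beta B^3$. Substitute it for every square, with $\beta=M^{-O(1)}$ small enough. Collect all affine terms into one ratio with denominator $1$. □

## 3 Essential operations

Problem (R) tests the value of one number, whereas a formula has many clauses. We shall encode the clauses in the residues of that number and enumerate its acceptable values. For this to be efficient, each residue must cost a bounded number of bits. Distinct rational primes do not have this property, but prime ideals in suitable number fields do.

Let $E_0=\mathbb Q(\sqrt{2\cdot3\cdot5\cdots31})$, where the product runs over the first eleven primes. Let $\rho$ be the square root of its discriminant.

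**Definition 3.1** A number field $E$ of degree $f$ is *admissible* for a prime $p$ if it is totally real, has discriminant $\rho^f$, and has at least $f/2$ prime ideals above $p$.

The real embeddings $\iota$ identify the ring of integers $\mathcal O$ of $E$ with a lattice in $\mathbb R^f$. For $x\in\mathcal O$, write

$$\|x\|^2=\sum_\iota|\iota x|^2,\qquad H(x)=\frac1f\sum_\iota\log_2\max\{1,|\iota x|\}.$$

A nonzero $x\in\mathcal O$ has $\prod_\iota|\iota x|\ge1$. It follows that

$$\|x\|\ge\sqrt f\qquad\text{and}\qquad|\iota x|\ge2^{-fH(x)}\ \text{ for each }\iota. \tag{3.1}$$

Concavity of the logarithm gives

$$H(x)\le\log_2\Big(1+\frac1f\sum_\iota|\iota x|\Big). \tag{3.2}$$

We use four published results.

**(A)** The covering radius of a lattice in $\mathbb R^f$, multiplied by the length of a shortest nonzero dual vector, is at most $f/2$ [21].

**(B)** A closest vector in a rational lattice of rank $f$ can be found deterministically in time $2^{O(f)}$ times a polynomial in the input length [22].

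**(C)** Given an order and the prime factors of its discriminant, the ring of integers can be computed in polynomial time. The prime ideals above $p$ can be computed in time polynomial in the input length and $p$. Polynomials over a number field can be factored in polynomial time. See [23].

**(D)** Let $S$ be a set of $s$ prime ideals of a real quadratic field. Suppose that the class group, modulo the classes of $S$, has 2-rank at least $2+2\sqrt{s+3}$. Then the field has an infinite Galois pro-2 extension that is unramified at all finite and infinite places and in which every prime of $S$ splits completely. This is the Golod–Shafarevich criterion with prescribed splitting; see [20, Sect. 5].

We store $\mathcal O$ by its multiplication table in an LLL-reduced basis. Since the discriminant is $\rho^f$, this description has length polynomial in $f$. The constants in Sects. 3.1–3.3 are absolute.

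### 3.1 Reduction operation

**Lemma 3.1** *In an admissible field, for every integer $q\ge1$, each class of $\mathcal O/q\mathcal O$ has a representative with $\|x\|\le q\rho\sqrt f/2$.*

*Proof* The dual lattice of $\mathcal O$ is the inverse different. Its nonzero elements have absolute field norm at least $\rho^{-f}$, and hence Euclidean length at least $\sqrt f/\rho$. By (A), the covering radius of $\mathcal O$ is at most $\rho\sqrt f/2$. Subtract from any representative a nearest point of $q\mathcal O$. □

### 3.2 Listing operation

**Lemma 3.2** *Given an admissible field and an integer $h\ge1$, one can compute in time $2^{O(hf)}$ a list $\mathcal L(h)$ with*

$$\{x\in\mathcal O:H(x)\le h\}\subseteq\mathcal L(h)\subseteq\{x\in\mathcal O:H(x)\le h+1\}.$$

*Proof* Suppose that $H(x)\le h$, and let $k_\iota$ be an integer nearest to $2\iota x$. Then

$$\prod_\iota(1+|k_\iota|)\le X:=2^{(h+2)f}.$$

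The number of integer vectors satisfying this inequality is at most

$$X^2\Big(\sum_{i\in\mathbb Z}(1+|i|)^{-2}\Big)^f\le3^fX^2 .$$

They can be listed by backtracking, because a valid prefix extends by zeros.

The distance from $k/2$ to $x$ is at most $\sqrt f/4$. By (3.1), every other lattice point is at distance at least $3\sqrt f/4$ from $k/2$. Thus (B) recovers $x$ from $k$. The margin allows the lattice basis to be replaced by a rational approximation with a number of bits polynomial in $hf$.

Do this for every listed $k$. Compute the height of each result with error at most $1/4$, and keep the result if the computed height is at most $h+\frac12$. □

### 3.3 Extension operation

**Lemma 3.3** *For every prime $p$ and every power of two $f\ge2$, a field of degree $f$ admissible for $p$ exists. It can be constructed in time $2^{O(f)}p^{O(1)}$.*

*Proof* Eleven primes ramify in $E_0$. By genus theory, its class group has 2-rank at least $9$. At most two prime ideals lie above $p$, and factoring out their classes leaves 2-rank at least $7>2+2\sqrt5$. Thus (D) applies.

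An infinite pro-2 group has an infinite chain of open subgroups, each of index two in the preceding one. We obtain a tower $E_0\subset E_1\subset\cdots$ of quadratic extensions. These fields are totally real and unramified over $E_0$, and the primes above $p$ split completely in them. Hence they are admissible.

To find such a tower, consider one step $E\subset E'$, with rings of integers $\mathcal O\subset\mathcal O'$. By counting, some class of $\mathcal O'/2\mathcal O'$ does not meet $\mathcal O$. Lemma 3.1 supplies an element $\beta\in\mathcal O'\setminus E$ whose conjugates have mean square at most $\rho^2$.

Let $\bar\beta$ be the conjugate of $\beta$ over $E$, and put $\alpha=(\beta-\bar\beta)^2\in\mathcal O$. Then $E'=E(\sqrt\alpha)$. By (3.2),

$$H(\alpha)\le h_0:=\lceil\log_2(1+4\rho^2)\rceil .$$

Starting from $E_0$, try every totally positive nonsquare $\alpha\in\mathcal L(h_0)$, and continue from each admissible field obtained. At degree $d$ there are $2^{O(d)}$ candidates. The discriminant of $\mathcal O[\sqrt\alpha]$ is at most $2^{O(d)}$ and can be factored by trial division. So admissibility can be tested by (C).

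The search tree up to degree $f$ has $2^{O(2+4+\dots+f)}=2^{O(f)}$ nodes. It contains the corresponding part of the tower above. □

### 3.4 Encoding operation

**Theorem 3.1** *Fix positive integers $w,\Delta,T$. There is a constant $C_0$ with the following property for every fixed $K>w\Delta$. Let a $w$-CNF have $\nu$ variables, each occurring in at most $\Delta$ clauses. Put*

$$b=\Big\lceil\frac{\nu}{(K-w\Delta)T}\Big\rceil,\qquad M=2^b .$$

*In time $O(M^{C_0\log K})$ one can construct a list of instances of* (R) *with parameters $K,T,M$ and data of $O(\log M)$ bits. The formula is satisfiable if and only if one of these instances is positive.*

The implied constants may depend on $K$, but $C_0$ does not.

*Proof* We may assume that the clauses are nonempty and contain no variable twice. Put $g=w\Delta$.

*Blocks.* Greedily colour the variables with $1,\dots,g$ so that the variables of each clause have distinct colours. Cut the colour classes into blocks of at most $Tb$ variables. This requires at most $\nu/(Tb)+g\le K$ blocks. Number them $1,\dots,K$ in order of colour, adding empty blocks of colour $g$ if necessary.

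Cut block $j$ into $T$ parts $(j,r)$ of at most $b$ variables each. Index the assignments of each part by $1,\dots,M$, allowing repetitions. A choice now specifies a truth assignment, and every truth assignment arises in this way.

*Slots.* A clause meets at most $w$ blocks, and a block meets at most $\Delta Tb$ clauses. We can therefore greedily distribute the clauses among $D=gTb$ *slots* so that clauses in one slot meet disjoint sets of blocks. A slot then contains at most $K$ clauses.

Choose a prime $p$ with $K<p\le2K$. Let $f$ be the least power of two with $f\ge2D$, so that

$$f\le4gT\log_2M. \tag{3.3}$$

Construct a field of degree $f$ admissible for $p$. Assign distinct prime ideals $\mathfrak p_\sigma$ above $p$ to the slots $\sigma$.

Let $S$ be a set of slots. By the Chinese remainder theorem and Lemma 3.1, there is an element $e(S)\in\mathcal O$ with

$$e(S)\equiv\begin{cases}1&\sigma\in S\\0&\sigma\notin S\end{cases}\pmod{\mathfrak p_\sigma},\qquad \|e(S)\|\le K\rho\sqrt f. \tag{3.4}$$

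Take $e(\emptyset)=0$.

*The recurrence.* Order the literals of each clause by colour. The *predecessor* of a literal is the number of the block containing the previous literal. For the first literal it is $0$.

Let $S_{jrai}$ be the set of slots containing a literal that lies in part $(j,r)$, is false under assignment $a$, and has predecessor $i$. Let $S_j^*$ be the set of slots in which some clause ends in block $j$. For a choice $(a_{jr})$, define

$$z_0=1,\qquad z_j=\sum_{r=1}^T\sum_{i=0}^{j-1}e(S_{jra_{jr}i})\,z_i,\qquad Z=\sum_{j=1}^Ke(S_j^*)\,z_j. \tag{3.5}$$

Fix a slot $\sigma$. At most one of its literals lies in block $j$. Suppose that there is one. By induction along its clause, $z_j\equiv1\pmod{\mathfrak p_\sigma}$ if this literal and all earlier literals of the clause are false, and $z_j\equiv0$ otherwise.

Hence $Z$ is congruent modulo $\mathfrak p_\sigma$ to the number of violated clauses in slot $\sigma$. This number is less than $p$. We conclude that

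$$\text{the assignment satisfies the formula}\iff Z\in\mathfrak p_\sigma\text{ for all }\sigma. \tag{3.6}$$

*The possible outputs.* For a fixed choice, (3.5) uses at most $2K^2T$ coefficients. Let $B_\iota$ be one plus the sum of their absolute values under $\iota$. By (3.4), the mean of the numbers $B_\iota$ is at most $1+2K^3T\rho$.

A value $z_j$ depends only on $z_0$ and on blocks of smaller colour. If block $j$ has colour $c$, induction gives $|\iota z_j|\le(KTB_\iota)^c$. Thus $|\iota Z|\le(KTB_\iota)^{g+1}$. By concavity of the logarithm,

$$H(Z)\le h:=\Big\lceil(g+1)\log_2\big(KT(1+2K^3T\rho)\big)\Big\rceil .$$

For fixed $g$ and $T$ we have $h=O(\log K)$. By Lemma 3.2 and (3.3), the list $\mathcal L(h)$ can be computed in time $M^{O(\log K)}$. It contains the output $Z$ of every choice. By (3.2), it also contains elements satisfying (3.4). The $O(M)$ coefficients that we need are found by scanning it.

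Let $\mathcal Z$ consist of the members of $\mathcal L(h)$ that lie in every $\mathfrak p_\sigma$. By (3.6), the formula is satisfiable exactly when $Z=\tau$ for some choice and some $\tau\in\mathcal Z$.

*Passage to integers.* Regard the field as a subfield of $\mathbb R$ by one fixed embedding. For $\tau\in\mathcal Z$ we have $H(Z-\tau)\le2h+2$. By (3.1), either $Z=\tau$ or

$$|Z-\tau|\ge\theta:=2^{-(2h+2)f}.$$

The output is a polynomial in the coefficients of (3.5), with bounded degree and a bounded number of terms. Each coefficient has absolute value at most $K\rho\sqrt f$. Approximate the coefficients within $1/Q$ by integer multiples of $1/Q$, where $Q=M^{O(1)}$ is a large enough integer. The resulting values $\tilde z_j$ and $\widetilde Z$ then satisfy $|\widetilde Z-Z|\le\theta/8$ for every choice.

Approximate each $\tau$ within $\theta/8$ by a rational number $\tilde\tau$. Then

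$$Z=\tau\iff|\widetilde Z-\tilde\tau|\le\theta/2 .$$

The numbers $y_j=Q^j\tilde z_j$ satisfy a recurrence of the form (R) with integer coefficients. Moreover, $Q^{K+1}\widetilde Z$ is an integer linear form in $y$, and the last condition restricts it to an interval of integers. This gives one instance of (R) for each $\tau\in\mathcal Z$, with data of $O(\log M)$ bits. □

## 4 Algorithm and its analysis

We also need the sparsification lemma [13]. For all $w$ and $\varepsilon>0$ there is a $\Delta$ with the following property. A $w$-CNF on $\nu$ variables can be written, in time $2^{\varepsilon\nu}\nu^{O(1)}$, as a disjunction of at most $2^{\varepsilon\nu}$ $w$-CNFs on the same variables, in each of which every variable occurs at most $\Delta$ times.

Suppose that a solver for (FP) with $n$ variables and $N\ge2$ ratios is available. Put

$$(T,K)=\begin{cases}(1,\lfloor n/3\rfloor),&N\le3,\\(N,\lfloor n/(2N)\rfloor),&N\ge4.\end{cases}$$

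When $K>w\Delta$, the following algorithm decides $w$-SAT.

**Algorithm statement**

*Step (0)* Sparsify the formula.

*Step (1)* Apply Theorem 3.1 to every resulting formula.

*Step (2)* Represent each instance of (R) by Proposition 2.2 if $N\le3$, and by Proposition 2.1 otherwise. Discard the empty polytopes by linear programming.

*Step (3)* Apply Proposition 2.3 and translate the variables to make them nonnegative. Add unused variables in $[0,1]$ and zero ratios until there are exactly $n$ variables and $N$ ratios.

*Step (4)* Call the solver on each instance. Report "satisfiable" if and only if some minimum is at most $1/2$.

**Theorem 4.1** *Assume SETH. For every $N\ge2$ and $\varepsilon>0$ there is an $n_0$ such that, for each fixed $n\ge n_0$, problem* (FP) *with $n$ variables and $N$ ratios cannot be solved in time*

$$O\big(m^{(c_N-\varepsilon)n}L^{O(1)}\big),\qquad c_N=\max\Big\{\frac13,\frac12-\frac1{2N}\Big\}.$$

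*This holds even when $L=O(\log m)$, with a constant depending on the fixed parameters.*

*Proof* We may assume $\varepsilon<1/3$. By SETH, choose $w$ such that $w$-SAT has no $O(2^{(1-\varepsilon/2)\nu})$ algorithm. Take $\Delta$ from the sparsification lemma with parameter $\varepsilon$. These choices do not depend on $n$.

The algorithm is correct by Theorem 3.1 and Propositions 2.1–2.3. If the formula is satisfiable, some minimum is at most $1/4$. Otherwise every minimum exceeds $3/4$.

Each call has $m=O(M)$ and $L=O(\log M)$. Suppose that the solver has the stated running time. The total time is then at most $2^{\varepsilon\nu}M^{\chi}\nu^{O(1)}$, where

$$\chi=\begin{cases}(c_N-\varepsilon)n+O(\log K),&N\le3,\\(c_N-\varepsilon)n+K+O(\log K),&N\ge4.\end{cases}$$

The term $K$ accounts for the vectors $J$. The constant in $O(\log K)$ does not depend on $n$.

Now $M\le2\cdot2^{\nu/((K-w\Delta)T)}$. As $n\to\infty$,

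$$\frac{\chi}{(K-w\Delta)T}\longrightarrow\begin{cases}3(c_N-\varepsilon)=1-3\varepsilon,&N\le3,\\2(c_N-\varepsilon)+\frac1N=1-2\varepsilon,&N\ge4.\end{cases}$$

Choose $n_0$ such that, for all $n\ge n_0$, we have $K>w\Delta$ and this quotient is at most $1-7\varepsilon/4$. For any such fixed $n$, the algorithm takes time $2^{(1-3\varepsilon/4)\nu}\nu^{O(1)}$. This contradicts the choice of $w$. □

*Remark* The reduction is deterministic. If SETH is assumed for bounded-error randomized algorithms, the theorem excludes such solvers as well. It suffices to repeat each call $O(\nu)$ times.

## 5 Further consequences

As before, each problem is understood as a threshold question with rational data.

**Theorem 5.1** *Assume SETH and fix $\varepsilon>0$. Each of the following statements holds for all sufficiently large fixed $n$.*

(i) *For fixed $k\ge1$, concave programs of rank $k$ with $m$ inequalities in $\mathbb R^n$ cannot be solved in time $O(m^{(c_{k+1}-\varepsilon)n}L^{O(1)})$.*

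(ii) *The Euclidean norm cannot be maximized over a polytope with $m$ inequalities in $\mathbb R^n$ in time $O(m^{(1/2-\varepsilon)n}L^{O(1)})$.*

(iii) *Given $m$ points and a cube in $\mathbb R^n$, the largest open ball that avoids the points and has its centre in the cube cannot be determined in time $O(m^{(1/2-\varepsilon)n}L^{O(1)})$.*

*Proof* (i) Take $N=k+1$ and omit Proposition 2.3 from the algorithm.

(ii) Choose $k$ with $c_{k+1}>\frac12-\frac\varepsilon2$, and use the programs from (i) with $\varepsilon/2$ in place of $\varepsilon$. Their polytopes lie in a ball of radius $M^{O(1)}$. Subtract $\beta\|x\|^2$ from the objective, where $\beta=M^{-O(1)}$ is so small that the values change by at most $1/8$.

The new objective is strictly concave. Hence it equals a constant minus $\|Bx-c\|^2$, with $B$ invertible. Round $B$, $c$ and the constant to $O(\log M)$ bits, keeping $B$ invertible and changing the values by at most another $1/8$. The substitution $z=Bx-c$ gives a norm maximization instance that retains a gap of $1/2$.

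(iii) Take an instance from (ii) in dimension $n-1$, with a smaller $\varepsilon$. Write its nonempty polytope as

$$P=\{z:a_i^\top z\le b_i\text{ for all }i\}\subseteq[-W,W]^{n-1},\qquad W=M^{O(1)},$$

and include the trivial row $a_0=0$, $b_0=0$. By Hoffman's error bound, the distance from $z$ to $P$ is at most $M^{O(1)}$ times its largest constraint violation. Thus, for a large enough $\Lambda=M^{O(1)}$,

$$\max_{z\in P}\|z\|^2=\max_{z\in[-W,W]^{n-1}}\ \min_i\big(\|z\|^2+\Lambda(b_i-a_i^\top z)\big).$$

Place points at $(\Lambda a_i/2,h_i)$, where

$$h_i^2=V+\Lambda b_i-\Lambda^2\|a_i\|^2/4$$

and $V=M^{O(1)}$ is large enough that all $h_i>2W$. In the cube $[-W,W]^{n-1}\times[0,2W]$, lowering the last coordinate of the centre increases its distance to every point. So an optimal centre has the form $(z,0)$.

Its squared distance to point $i$ is $V+\|z\|^2+\Lambda(b_i-a_i^\top z)$. The optimal squared radius is therefore $V+\max_P\|z\|^2$. Rounding the $h_i$ to $O(\log M)$ bits preserves a gap. □

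Vertex enumeration and Voronoi diagrams solve (ii) and (iii) with exponents $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, respectively [9]. Under SETH, both problems therefore have exponent $(\frac12+o(1))n$.

## 6 Results and discussion

Under SETH, for every fixed $N\ge2$ and as $n\to\infty$,

$$\Big(\max\Big\{\frac23,\,1-\frac1N\Big\}-o(1)\Big)\frac n2\ \le\ \gamma(n,N)\ \le\ \Big\lfloor\frac n2\Big\rfloor .$$

The lower bound applies to every exact algorithm, whatever reformulations, division rules or range reductions it uses.

The statement is asymptotic, and it gives no bound in a specified small dimension such as $n=4$. It does not cover many ratios over a polytope with few facets. It is also compatible with the known approximation schemes, because the hard instances require an inverse-polynomial relative accuracy whose exponent grows with $n$. Finally, a gap remains for each fixed $N$. For two ratios, it is open whether the constant $1/3$ can be raised to $1/2$.

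## References

1. Shen, P.-P., Lu, T.: Regional division and reduction algorithm for minimizing the sum of linear fractional functions. J. Inequal. Appl. (2018)
2. Matsui, T.: NP-hardness of linear multiplicative programming and related problems. J. Glob. Optim. **9**, 113–119 (1996)
3. Pardalos, P.M., Vavasis, S.A.: Quadratic programming with one negative eigenvalue is NP-hard. J. Glob. Optim. **1**, 15–22 (1991)
4. Konno, H., Yajima, Y., Matsui, T.: Parametric simplex algorithms for solving a special class of nonconvex minimization problems. J. Glob. Optim. **1**, 65–81 (1991)
5. Chen, D.Z., Daescu, O., Dai, Y., Katoh, N., Wu, X., Xu, J.: Efficient algorithms and implementations for optimizing the sum of linear fractional functions, with applications. J. Comb. Optim. **9**, 69–90 (2005)
6. Depetrini, D., Locatelli, M.: Approximation of linear fractional-multiplicative problems. Math. Program. **128**, 437–443 (2011)
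7. Vigneron, A.: Geometric optimization and sums of algebraic functions. In: Proc. SODA (2010)
8. Megiddo, N.: Linear programming in linear time when the dimension is fixed. J. ACM **31**, 114–127 (1984)
9. Chazelle, B.: An optimal convex hull algorithm in any fixed dimension. Discrete Comput. Geom. **10**, 377–409 (1993)
10. Knauer, C., König, S., Werner, D.: Fixed-parameter complexity and approximability of norm maximization. Discrete Comput. Geom. **53**, 276–295 (2015)
11. Erickson, J.: New lower bounds for convex hull problems in odd dimensions. SIAM J. Comput. **28**, 1198–1214 (1999)
12. Impagliazzo, R., Paturi, R.: On the complexity of $k$-SAT. J. Comput. Syst. Sci. **62**, 367–375 (2001)
13. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. Syst. Sci. **63**, 512–530 (2001)
14. Amenta, N., Ziegler, G.M.: Deformed products and maximal shadows of polytopes. Contemp. Math. **223**, 57–90 (1999)
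15. Williams, R.: On the difference between closest, furthest, and orthogonal pairs: nearly-linear vs barely-subquadratic complexity. In: Proc. SODA (2018)
16. Chen, L.: On the hardness of approximate and exact (bichromatic) maximum inner product. Theory Comput. **16** (2020)
17. Rubinstein, A.: Hardness of approximate nearest neighbor search. In: Proc. STOC (2018)
18. Guruswami, V.: Constructions of codes from number fields. IEEE Trans. Inf. Theory **49**, 594–603 (2003)
19. Saha, B., Xu, Y., Ye, C.: Furthest pair requires quadratic time in superconstant dimension under SETH. Preprint (2026); cited from memory, details not verified
20. Tsfasman, M.A., Vlăduţ, S.G.: Infinite global fields and the generalized Brauer–Siegel theorem. Mosc. Math. J. **2**, 329–402 (2002)
21. Banaszczyk, W.: New bounds in some transference theorems in the geometry of numbers. Math. Ann. **296**, 625–635 (1993)
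22. Micciancio, D., Voulgaris, P.: A deterministic single exponential time algorithm for most lattice problems based on Voronoi cell computations. SIAM J. Comput. **42**, 1364–1391 (2013)
23. Lenstra, H.W., Jr.: Algorithms in algebraic number theory. Bull. Am. Math. Soc. **26**, 211–244 (1992)
24. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer, Berlin (2006)
25. Alman, J., Vassilevska Williams, V.: Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783 (2026)
26. Chan, T.M., Itakura, R., Ma, Z., Yu, Y.: 3SUM made simpler (without matrix multiplication), $k$-SUM hypothesis refuted for odd $k$, and real 3SUM/APSP derandomized. arXiv:2610.42012 (2026)
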